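# Imitation Learning by the Fewest Calls to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One call to a reinforcement learning solver is enough to imitate a deterministic expert, given a demonstration whose length is linear in the number of states. For every policy class, we determine how many calls a reduction needs in order to do better. The answer is exactly $r+1$, where $r$ is a combinatorial parameter that we call the star rank. With $r+1$ calls, a demonstration of logarithmic length suffices. With $r$ calls, linear length is still necessary. The star rank is at most the VC dimension, can equal it, and is $\lfloor p/2\rfloor$ for linear threshold policies with $p$ features.

## 1 Introduction

Imitation learning (IL) replaces the design of a reward with a demonstration. Many IL algorithms nevertheless run reinforcement learning (RL) internally, on rewards that they construct themselves. Apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2007) and adversarial IL (Ho & Ermon, 2016) keep revising the reward in response to the learner. This is expensive: the classical bounds on the number of RL problems to be solved grow quadratically in the inverse of the target error.

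A much simpler method rewards the demonstrated state-action pairs and calls the solver once (Wang et al., 2019). Ciosek (2022) proved that this method, called ILR, imitates a deterministic expert in an average-reward MDP with state space $S$ from $O(|S|)$ steps of demonstration. Its reward memorizes the data, so the guarantee says nothing when there are many more states than demonstrated steps.

In that regime we must generalize, for example by assuming that the expert belongs to a known policy class. A reward that generalizes is wrong on some unseen states, and the solver may settle in exactly those states. We ask how many times the reward has to be revised before this stops.

**Contributions** We answer this question for every class of deterministic policies. In Sections 3 and 4, we show that the number of calls needed to improve on the tabular rate is one plus the star rank of the class. At that number, the demonstration length drops from $\Omega(|S|)$ to $O(\log|S|)$. The same number of calls works for every target error, mixing time and state space. We also show that turning the solver's answers into an arbitrary stationary policy saves at most one call. In Section 6, we compute the star rank of sparse and linear policies.

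## 2 Preliminaries

**Markov Decision Process** We consider average-reward MDPs with finite state set $S$, finite action set $A$, transition kernel $T$ and initial state $s_1$. An *occupancy* is a distribution $\rho$ on $S\times A$ whose state marginal satisfies $\rho_S=\sum_{s,a}\rho(s,a)T(s,a)$. The limiting (Cesàro) state-action distribution $\rho^\pi$ of a stationary policy $\pi$ started at $s_1$ is an occupancy, and its per-step reward is $\mathbb E_{\rho^\pi}[R]$ (Puterman, 2014). A *mixture* draws one of several policies at the start, and its occupancy is the corresponding average.

We write $\|\cdot\|$ for total variation distance and $[m]=\{1,\dots,m\}$. Occupancies at distance $\eta$ have per-step rewards within $\eta$ for every $R:S\times A\to[0,1]$.

**Policy Class** Let $\Pi$ be a class of maps from a feature space $\mathcal X$ to $A$. An MDP comes with a feature map $o:S\to\mathcal X$, not necessarily injective, and we abbreviate $\pi(o(s))$ to $\pi(s)$. The *dimension* $d$ of $\Pi$ is the VC dimension of the sets $\{(x,a):a\ne\pi(x)\}$, $\pi\in\Pi$. For two actions, this is the usual VC dimension.

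**Expert Dataset** The demonstration is a single expert trajectory of $N$ state-action pairs, started at $s_1$. We make two assumptions throughout.

**Assumption 1.** The expert $\pi_E$ belongs to $\Pi$.

**Assumption 2.** The expert's chain $P_E$ is irreducible and aperiodic, with mixing time at most $\tau$ for an integer $\tau\ge1$. That is, from every state, the law after $\tau$ steps is within $1/4$ of stationarity.

Denote the expert's occupancy by $\rho^E$, and let $\kappa(\rho)=\rho\{(s,a):a\ne\pi_E(s)\}$. The next lemma is a version of Lemma 7 of Ciosek (2022) that needs no ergodicity of the learner. It is proved in Appendix A.

**Lemma 1.** Every occupancy satisfies $\|\rho-\rho^E\|\le3\tau\,\kappa(\rho)$.

**Reductions** A *$\xi$-solver* takes a reward $R:S\times A\to[0,1]$ and returns a stationary policy $\pi$, possibly randomized, whose per-step reward is within $\xi$ of optimal. The caller may draw independent samples from $\rho^\pi$. We assume nothing about which near-optimal policy is returned, and it need not belong to $\Pi$.

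A *$k$-call reduction* is a randomized algorithm that knows $S,o,\Pi,\tau$ but not $T$. It reads the demonstration and calls the solver on at most $k$ adaptively chosen rewards. It then outputs one of the returned policies or a mixture of them. ILR and apprenticeship learning both have this form. We denote the occupancy of the output by $\rho^I$.

**Concentration** Let $W$ be a sum of independent $[0,1]$-valued variables. The Chernoff bounds give $\Pr(W\ge2w)\le e^{-w/3}$ if $\mathbb EW\le w$, and $\Pr(W\le w/2)\le e^{-w/8}$ if $\mathbb EW\ge w$. We also use the following result of Li et al. (2001).

**Lemma 2.** There is an absolute constant $c$ with the following property. Let $u,\delta'\in(0,1/2]$, and let $\hat Q$ be the empirical distribution of at least $cu^{-1}(d\log(1/u)+\log(1/\delta'))$ independent samples from $Q$. With probability at least $1-\delta'$, all sets $E$ in a given family of VC dimension at most $d$ satisfy $Q(E)\le2\hat Q(E)+u$ and $\hat Q(E)\le2Q(E)+u$.

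## 3 Imitation Learning by the Fewest Calls

**Star Rank** For $m\ge2$, an *$r\times m$ star array* consists of points $x_{ij}\in\mathcal X$, for $i\in[r]$ and $j\in[m]$, and a center $\pi_0\in\Pi$. We require that for every $J\in[m]^r$, some $\pi_J\in\Pi$ satisfies
$$\pi_J(x_{ij})\ne\pi_0(x_{ij})\iff j=J_i .$$
The *star rank* of $\Pi$ is the supremum of those $r$ for which $r\times m$ star arrays exist for every $m$. It is zero if there is no such $r$. Informally, it counts the independent, arbitrarily rare exceptions that a policy in the class can make.

The star rank is at most $d$, because the pairs $(x_{i1},\pi_0(x_{i1}))$ are shattered. Conversely, any $rm$ shattered pairs give an $r\times m$ star array, centered at a policy that agrees with all of them. So the star rank is finite exactly when $d$ is.

**Main Result** The star rank determines the number of calls.

**Proposition 1.** Let $\Pi$ have finite star rank $r$.

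(a) For every $\tau$ and $\eta,\delta\in(0,1)$, there are $\xi>0$ and an $(r+1)$-call reduction with $N=O(\log|S|)$ that, with any $\xi$-solver, attains $\|\rho^I-\rho^E\|\le\eta$ with probability at least $1-\delta$.

(b) Let $r\ge1$, $\tau=302r^3$, $\eta=1/2$ and $\delta=1/3$. For every fixed $\xi>0$, any $r$-call reduction with this guarantee needs $N=\Omega(|S|)$ on arbitrarily large state spaces.

ILR already attains $N=O(|S|)$ with one call and no policy class. In terms of $|S|$, knowing the class is therefore of no use until call $r+1$, at which point it gives an exponential saving.

**Algorithm** Fix a number of calls $k$ larger than the star rank. Set
$$\epsilon=\frac{\eta}{300\tau^2},\qquad \ell=\Big\lceil\frac1\epsilon\log\frac{8k}\delta\Big\rceil,\qquad B_t=\frac{12^t}{(13\ell)^k}.$$
If $k>d$, let $\beta=(220\ell)^{-k/(k-d)}$. Otherwise, choose $m$ such that $\Pi$ has no $k\times m$ star array, and let $\beta=(13\ell)^{-km^k}/(km^{k+1})$. In both cases $\beta\le\epsilon$. With $K$ a sufficiently large absolute constant, let
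$$n=\Big\lceil K\Big(\frac{d\log(1/\beta)+\log(8k/\delta)}{\beta}+\frac{k\ell\log(|S|+1)}{\epsilon}\Big)\Big\rceil,\qquad b=\tau\Big\lceil\log_2\frac{32}\beta\Big\rceil .$$
Lists, and products of lists, are always counted with multiplicity.

> **Algorithm 1**
>
> 1. Keep the demonstrated pairs at times $1+b,1+2b,\dots$. Cut them into $k+1$ consecutive lists of length $n$, named in time order $Z_0,Z_k,Z_{k-1},\dots,Z_1$. Discard the actions outside $Z_0$.
> 2. Let $V\subseteq\Pi$ be the set of policies consistent with $Z_0$, and pick $\bar\pi\in V$ by a fixed rule. Call a $k$-tuple of states *suspect* if a single policy in $V$ disagrees with $\bar\pi$ at all of its entries.
> 3. For $t=1,\dots,k$, define
> $$\phi_t(s)=\frac{\#\{\text{suspect tuples in }Y_1\times\dots\times Y_{t-1}\times\{s\}\times Z_{t+1}\times\dots\times Z_k\}}{\ell^{t-1}n^{k-t}},$$
> $$c_t(s)=\min\{1,\ \epsilon\,\phi_t(s)/B_{t-1}\},\qquad R_t(s,a)=\mathbb 1\{a=\bar\pi(s)\}\,(1-c_t(s)).$$
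> Call the solver on $R_t$, obtaining a policy with occupancy $\rho_t$. Draw $\ell$ pairs from $\rho_t$. Let $Y_t$ list the states of those pairs that have positive reward.
> 4. Draw $n$ fresh pairs from each $\rho_t$, with empirical distribution $\hat\rho_t$. Output the returned policy with the smallest score $\max_{\pi\in V}\hat\rho_t\{a\ne\pi(s)\}$.

The reward pays for following the cloned policy $\bar\pi$. It pays less at states that, together with states the solver used earlier, can be completed to many suspect tuples.

**Guarantee on Imitation Policy**

**Proposition 2.** Let $k$ exceed the star rank, and let $N\ge(k+1)nb+1$. With any $\epsilon$-solver, Algorithm 1 attains $\|\rho^I-\rho^E\|\le\eta$ with probability at least $1-\delta$.

For fixed $\Pi$ and $k$, this length is $\log|S|$ times a polynomial in $\tau$, $1/\eta$ and $\log(1/\delta)$. For any class of dimension $d\ge1$, taking $k=2d$ gives
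$$N=\tilde O\big(d^2\tau^5\eta^{-2}\log|S|\big),$$
where $\tilde O$ hides powers of $\log(d\tau/(\eta\delta))$.

**Necessity of the Calls** The lower bound also covers algorithms with a simulator, which sample a next state from $T(s,a)$ at $N'$ adaptively chosen pairs.

**Proposition 3.** Let $\Pi$ have star rank at least $r\ge1$. There is a constant $K_r$, depending only on $r$, such that the following hold for all $m\ge K_r$ and $\xi\in[m^{-1/2},1]$, for algorithms with $N+N'\le m/K_r$.

(a) There is a pair $(S,o)$ with $m\le|S|\le K_rm/\xi$ on which every $r$-call reduction fails. Specifically, for some transition kernel, expert with mixing time at most $302r^3$, and $\xi$-solver, we have $\|\rho^I-\rho^E\|>1/2$ with probability at least $1/2$.

(b) There is a pair $(S,o)$ with $m\le|S|\le K_rm(1/\xi+\log m)$ on which every algorithm that makes at most $r-1$ calls and outputs an *arbitrary* stationary policy fails. Specifically, for some transition kernel, expert with mixing time at most $302r^3+4\log_2m$, and $\xi$-solver, we have $\|\rho^I-\rho^E\|>1/(200r^2)$ with probability at least $1/2$.

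Take $\xi=\epsilon$ in part (b). Then $r-1$ calls require $|S|/\operatorname{polylog}|S|$ samples, while for star rank $r$, Algorithm 1 needs $r+1$ calls and $\operatorname{polylog}|S|$ samples. In this sense, post-processing saves at most one call.

## 4 Proof

**Structure of Results** Sections 4.1–4.3 analyze Algorithm 1. Few tuples of demonstrated states are suspect, and the rewards preserve this property as the lists $Z_t$ are replaced, one at a time, by the lists $Y_t$. If all $k$ calls failed, the expert itself would make a tuple in $Y_1\times\dots\times Y_k$ suspect, which is more than the count allows. Sections 4.4–4.6 construct an MDP with $r$ hidden exceptions, of which each call reveals at most one. Section 4.7 derives the propositions.

### 4.1 Few Tuples Are Suspect

For $\pi\in V$, write $C_\pi=\{s:\pi(s)\ne\bar\pi(s)\}$. These sets have VC dimension at most $d$.

**Lemma 3.** Let $Q_1,\dots,Q_k$ be distributions on $S$ with $Q_i(C_\pi)\le\beta$ for all $i$ and all $\pi\in V$. Let $g$ be the probability that a tuple drawn from $Q_1\times\dots\times Q_k$ is suspect.

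(a) If $\Pi$ has no $k\times m$ star array, then $g^{m^k}\le km^{k+1}\beta$.

(b) If $k>d$, then $g\le2(3e)^k\beta^{k-d}$.

In particular, our choice of $\beta$ gives $g\le B_0$.

*Proof.* For each suspect tuple, fix a set $C_\pi$ containing its entries, and call it the witness. Draw a $k\times m$ array of independent states, with row $i$ drawn from $Q_i$. A *transversal* is a choice of one position in each row. The witness of a transversal depends only on the entries of that transversal. Given those entries, it contains the entry at any other position with probability at most $\beta$.

(a) Let $p_i$ be the probability that all transversals are suspect when the first $i$ rows have $m$ entries and the other rows have one. Then $p_0=g$. Given the other rows, the requirements on the $m$ entries of row $i$ are independent and equally likely. Jensen's inequality therefore gives $p_i\ge p_{i-1}^m$, so $p_k\ge g^{m^k}$.

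The probability that the witness of some transversal contains the entry at another position is at most $m^k\cdot km\beta$. If this were smaller than $p_k$, some array would have all transversals suspect and no such extra entry. Its features would form a $k\times m$ star array with center $\bar\pi$.

(b) Take $m=\lceil1/\beta\rceil$. Call a suspect transversal *light* if its witness covers at most $3k$ positions. The witness covers at most $k(m-1)\beta\le k$ other positions in conditional expectation. By Markov's inequality, the expected number of light transversals is at least $gm^k/2$.

By the Sauer–Shelah lemma, the sets $C_\pi$ cut out at most $\sum_{i\le d}\binom{km}{i}\le e^km^d$ sets of positions. A set of at most $3k$ positions contains at most $3^k$ transversals, by the AM–GM inequality. Hence $gm^k/2\le(3e)^km^d$, which proves (b).

The last claim follows by substituting $\beta$ and using $220\ge13\cdot6e$. ∎

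### 4.2 The Demonstration Is Representative

The solver sees rewards built from $Z_t$ before round $t$, so $c_t$ is not independent of $Z_t$. We handle this with a union bound over all possible lists, which is the only source of the factor $\log|S|$.

**Lemma 4.** With probability at least $1-\delta/2$ over the demonstration, both of the following hold.

(i) For every $\pi\in V$, we have $\rho^E_S\{\pi\ne\pi_E\}\le\epsilon$, and $C_\pi$ contains at most a fraction $\beta$ of each of $Z_1,\dots,Z_k$.

(ii) For every $t$ and all lists $Y_1,\dots,Y_{t-1}$ of length at most $\ell$, if the average of $c_t$ over $Z_t$ is at most $\epsilon$, then $\mathbb E_{\rho^E}[c_t]\le4\epsilon$.

*Proof.* Let $u=\beta/16$. By the choice of $b$ and inequality (3) in Appendix A, the law of each kept state given the earlier ones is within $u/2$ of $\rho^E_S$. Apply maximal couplings successively. This gives each kept state a copy that, conditionally on all earlier states and copies, has law $\rho_S^E$ and differs from the original with probability at most $u/2$.

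Each resulting list $Z'_t$ is an independent sample from $\rho^E_S$ and is independent of the lists that precede it in time. By stochastic domination and the Chernoff bound, every $Z'_t$ differs from $Z_t$ in at most $un$ places, except with probability $(k+1)e^{-un/6}$.

For (i), apply Lemma 2 to the sets $E_\pi=\{\pi\ne\pi_E\}$, $\pi\in\Pi$, on each list $Z'_t$. If $\pi\in V$, then $E_\pi$ misses $Z_0$, so it contains at most a fraction $u$ of $Z'_0$. Thus $\rho^E_S(E_\pi)\le3u\le\epsilon$. It follows that $E_\pi$ contains at most a fraction $7u$ of $Z'_t$ and $8u$ of $Z_t$. Since $C_\pi\subseteq E_\pi\cup E_{\bar\pi}$, we obtain (i).

For (ii), condition on $Z_0,Z_k,\dots,Z_{t+1}$, all of which precede $Z_t$. There are then at most $(|S|+1)^{k\ell}$ possible functions $c_t$. Each one with mean above $4\epsilon$ has average above $2\epsilon$ on $Z'_t$, except with probability $e^{-\epsilon n/2}$. Its average on $Z_t$ then exceeds $2\epsilon-u\ge\epsilon$.

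For $K$ large enough, the failure probabilities sum to at most $\delta/2$. ∎

### 4.3 One of the Calls Agrees with the Expert

**Lemma 5.** Suppose that the conclusions of Lemma 4 hold. With probability at least $1-\delta/4$, some $t\in[k]$ has $\kappa(\rho_t)\le7\epsilon$.

*Proof.* Given everything up to the solver's $t$-th answer, each of the following implications fails with probability at most $e^{-\epsilon\ell}\le\delta/(8k)$.

- If $\mathbb E_{\rho_t}[1-R_t]\le6\epsilon$, then the average of $1-R_t$ over the $\ell$ sampled pairs is at most $12\epsilon$.
- If $\rho_t\{R_t>0,\ a\ne\pi_E(s)\}\ge\epsilon$, then such a pair is sampled.

Assume that both hold in every round. Let $\Phi_t$ be the number of suspect tuples in $Y_1\times\dots\times Y_t\times Z_{t+1}\times\dots\times Z_k$, divided by $\ell^tn^{k-t}$. Then
$$\Phi_{t-1}=\frac1n\sum_{s\in Z_t}\phi_t(s),\qquad \Phi_t=\frac1\ell\sum_{s\in Y_t}\phi_t(s).$$

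We show by induction that $\Phi_t\le B_t$. For $t=0$, apply Lemma 3 to the empirical distributions of $Z_1,\dots,Z_k$. Now suppose that $\Phi_{t-1}\le B_{t-1}$. The average of $c_t$ over $Z_t$ is then at most $\epsilon$, so Lemma 4 gives
$$\mathbb E_{\rho^E}[1-R_t]\le\rho_S^E\{\bar\pi\ne\pi_E\}+\mathbb E_{\rho^E}[c_t]\le5\epsilon .$$
The solver is within $\epsilon$ of optimal, so
$$\mathbb E_{\rho_t}[1-R_t]\le6\epsilon. \tag{1}$$
A pair with positive reward has $a=\bar\pi(s)$ and $c_t(s)<1$, and hence $\phi_t(s)=B_{t-1}(1-R_t(s,a))/\epsilon$. The first implication now gives $\Phi_t\le12B_{t-1}=B_t$, completing the induction.

Since $B_k<\ell^{-k}$, the product $Y_1\times\dots\times Y_k$ contains no suspect tuple.

Suppose that $\kappa(\rho_t)>7\epsilon$ for every $t$. By (1), we have $\rho_t\{R_t=0\}\le6\epsilon$. By the second implication, each round then samples a pair with $a=\bar\pi(s)\ne\pi_E(s)$. So every $Y_t$ meets $C_{\pi_E}$. Since $\pi_E\in V$, this gives a suspect tuple, a contradiction. ∎

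### 4.4 An MDP with Hidden Exceptions

We turn to the lower bound. From here on, $r$ is fixed and asymptotic notation refers to $m\to\infty$, uniformly in $\xi\in[m^{-1/2},1]$. We assume that $m$ is large enough in terms of $r$.

Let $\gamma=1/(100r^3)$. Let $\lambda=1$ for part (a) of Proposition 3, and $\lambda=\lceil4\log_2m\rceil$ for part (b). Let $L$ be the smallest multiple of $\lambda$ that is at least $(2/\xi)\log(1/\gamma)$, so that $L=O(\sqrt m)$. Take an $r\times m$ star array and put
$$S=[r]\times[m]\times[2L],\qquad o(i,j,l)=x_{ij}.$$
Fix any initial state. We call $\pi_0(s)$ the *default* action at $s$. Let $\nu$ be the law of a uniform state paired with its default action.

For each $i\in[r]$ we draw a *gadget*, independently. It consists of a uniform column $J_i\in[m]$ and of independent uniform states $y_{i1},\dots,y_{iL}\in S$. The states of the cell $\{i\}\times\{J_i\}\times[2L]$ are used in two ways.

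- For $l\le L$, the state $v_{il}=(i,J_i,l)$ forms a *trap* together with $y_{il}$.
- The other $L$ states are split in a fixed way into *locks* $(z_1,\dots,z_\lambda)$.

Let $\Gamma_i$ be the cell together with the states $y_{il}$. A fixed state lies in $\Gamma_i$ with probability at most $2/m$, and all gadgets together cover at most a fraction $2/m$ of $S$. A *collision* occurs if some $y_{il}$ equals another one or lies in a chosen cell. This has probability at most $2rL/m=o(1)$.

For $H\subseteq[r]$, assuming no collision among the gadgets in $H$, define an MDP $M_H$ that contains only those gadgets. Every other state is *ordinary*. To *reset* means to move to a uniform state of $S$.

| State | Default action | Any other action |
|---|---|---|
| ordinary | reset | stay |
| $v_{il}$ | go to $v_{il}$ with probability $\gamma$, otherwise to $y_{il}$ | reset |
| $y_{il}$ | go to $v_{il}$ with probability $\gamma$, otherwise to $y_{il}$ | stay |
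| $z_q$ | go to $z_1$ | go to $z_{q+1}$, or reset if $q=\lambda$ |

The true MDP is $M=M_{[r]}$. The expert is $\pi_J$, which departs from the default action exactly on the chosen cells. The next lemma is proved in Appendix A.

**Lemma 6.** The expert's chain in $M$ is irreducible and aperiodic, with mixing time at most $300r^3+\lambda+1$. Moreover, $\|\rho^E-\nu\|=o(1)$.

### 4.5 Staying in a Small Set Is Nearly Optimal

A *loop* is the stationary state-action distribution of a recurrent class of a deterministic policy that never resets on that class. It is supported within one ordinary state, one trap or one lock, and so on at most $\lambda+1$ states. For a reward $R$, write $f(s)=R(s,\pi_0(s))$ and $\mu=\mathbb E_\nu[R]$.

**Lemma 7.** Let $g$ be the largest per-step reward of a loop of $M$. Every occupancy of $M$ has per-step reward at most $\max\{g,\mu\}+\xi/2$.

The proof is in Appendix A. It remains to find a loop whose reward is close to $\mu$.

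**Lemma 8.** Fix $R$ and $i$. With probability at least $1-3r\gamma$ over gadget $i$, some $l$ satisfies
$$\gamma f(v_{il})+(1-\gamma)f(y_{il})\ge\mu-\xi/2. \tag{2}$$

*Proof.* Let $\theta$ be the largest number such that $f\ge\theta$ on at least a fraction $\xi/2$ of $S$. Let $\Delta$ be the average of $(\theta-f)_+$ over $S$. Since $f>\theta$ on at most a fraction $\xi/2$ of $S$, we have $\mu\le\theta-\Delta+\xi/2$.

Except with probability $e^{-L\xi/2}\le\gamma$, some $l$ has $f(y_{il})\ge\theta$. Choose one such $l$ uniformly at random. By symmetry, it is uniform on $[L]$ and independent of $J_i$. So $v_{il}$ is uniform on a set that makes up a fraction $1/(2r)$ of $S$, and $\mathbb E(\theta-f(v_{il}))_+\le2r\Delta$.

By Markov's inequality, $f(v_{il})\ge\theta-\Delta/\gamma$ except with probability $2r\gamma$. The left side of (2) is then at least $\theta-\Delta\ge\mu-\xi/2$. ∎

The left side of (2) is the reward of the loop that plays the default action in trap $l$. So if (2) holds for any gadget, the best loop of $M$ is $\xi$-optimal.

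### 4.6 Each Call Reveals at Most One Gadget

To *return a loop* means to return the policy that plays the loop's actions on its support and uniformly random actions elsewhere. The expert's chain is irreducible, so this policy reaches the support from every state. Its occupancy is therefore the loop. We may give the caller an exact description of the loop, from which it can draw its own samples.

Our solver returns the best loop of $M$ if that loop is $\xi$-optimal, and an optimal policy otherwise. It breaks ties by a fixed order on distributions. It is always a valid $\xi$-solver.

Consider an algorithm that makes at most $r$ calls. Fix its coins, the random seeds that answer its simulator queries, and states $u_1=s_1,u_2,\dots,u_N$, of which all but the first are independent and uniform. All of these are independent of the gadgets. Using $u_t$ for a reset at time $t$, we couple the demonstration so that it equals $(u_t,\pi_0(u_t))_{t\le N}$ whenever no $u_t$ lies in a gadget.

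For $H\subseteq[r]$, define an auxiliary *run $H$*. The algorithm receives $(u_t,\pi_0(u_t))_{t\le N}$, its simulator queries are answered in $M_H$, and each call is answered with the best loop of $M_H$. If the gadgets in $H$ collide, the run is empty. **Run $H$ is independent of the gadgets outside $H$.**

A run *touches* a state if that state is demonstrated, queried, or in the support of a returned loop. We exclude three events.

- $\mathcal E_0$: a collision occurs. This has probability $o(1)$.
- $\mathcal E_1$: some run $H$ touches $\Gamma_i$ for some $i\notin H$. This has probability at most $2^rr\,(2/m)\,(N+N'+r(\lambda+1))$, which is at most $0.1$ for large $K_r$.
- $\mathcal E_2$: some run $H\ne[r]$ submits a reward for which no gadget outside $H$ satisfies (2).

By Lemma 8 and independence,
$$\Pr(\mathcal E_2)\le r\sum_{j=1}^r\binom rj(3r\gamma)^j\le r\big(e^{0.03/r}-1\big)\le0.06 .$$

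**Lemma 9.** Outside $\mathcal E_0\cup\mathcal E_1\cup\mathcal E_2$, the solver answers every call of the real run with a loop. If at most $r-1$ calls are made, the real output equals the output of run $H$ for some $H\ne[r]$.

*Proof.* Suppose that the first $t-1$ calls were answered with best loops of $M$, where $t\le r$. Let $H$ be the set of gadgets that contain one of these loops, so $|H|\le t-1<r$. We claim that the real run agrees with run $H$ until the $t$-th reward is submitted or the algorithm stops.

Write $\Gamma=\bigcup_{i\notin H}\Gamma_i$. The MDPs $M$ and $M_H$ have the same transitions at states outside $\Gamma$. The demonstrations agree because run $\emptyset$ touches no gadget. We now proceed one interaction at a time.

A simulator query is made outside $\Gamma$, because $\mathcal E_1$ does not occur, so it has the same answer in both runs. At any of the first $t-1$ calls, the real answer avoids $\Gamma$ by the definition of $H$. The answer in run $H$ avoids $\Gamma$ because $\mathcal E_1$ does not occur. Each answer is thus the best among the loops that avoid $\Gamma$. These loops are the same in $M$ and $M_H$, so the answers agree. This proves the claim.

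If the algorithm stops, its output is that of run $H$. Otherwise, its $t$-th reward is a reward of run $H$. Since $\mathcal E_2$ does not occur, some gadget satisfies (2), and the solver again returns the best loop. Induction on $t$ completes the proof. ∎

### 4.7 Combining the Lemmas

*Proof of Proposition 2.* Apply Lemma 2 with $u=\epsilon$ to the $k$ samples of step 4, with total failure probability $\delta/4$. With probability at least $1-\delta$, its conclusion holds together with those of Lemmas 4 and 5.

Take $t$ with $\kappa(\rho_t)\le7\epsilon$. Lemma 1 gives $\|\rho_t-\rho^E\|\le21\tau\epsilon$. By Lemma 4(i), every $\pi\in V$ then has $\rho_t\{a\ne\pi(s)\}\le22\tau\epsilon$. So the score of call $t$ is at most $45\tau\epsilon$, and the same is true of the selected call.

Since $\pi_E\in V$, Lemma 2 gives $\kappa(\rho^I)\le91\tau\epsilon$. By Lemma 1 again, $\|\rho^I-\rho^E\|\le273\tau^2\epsilon\le\eta$. ∎

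*Proof of Proposition 3.* The bounds on $|S|=2rmL$ follow from the choice of $L$, and the bounds on the mixing time from Lemma 6. We show that the algorithm fails outside events of total probability below $1/2$. Averaging then gives a fixed collision-free choice of gadgets on which it fails with probability at least $1/2$.

(a) By Lemma 9, $\rho^I$ is a mixture of at most $r$ loops, so it is supported on at most $2r$ states. By Lemma 6, these states have mass $o(1)$ under $\rho^E$. Hence $\|\rho^I-\rho^E\|=1-o(1)$.

(b) Let $\eta=1/(200r^2)$. Let $U_H$ be the set of states at which the output of run $H$ plays the default action with probability below $1/2$. We exclude one more event.

- $\mathcal E_3$: for some $H\ne[r]$, we have $|U_H|\le4\eta|S|$, and $U_H$ contains more than half of the lock states of every gadget outside $H$.

Given run $H$ with $|U_H|\le4\eta|S|$, the expected fraction of the lock states of gadget $i\notin H$ that lie in $U_H$ is at most $8r\eta$. By Markov's inequality and independence, $\Pr(\mathcal E_3)\le(1+16r\eta)^r-1\le0.09$.

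Outside the four events, the real output is that of some run $H\ne[r]$. Suppose that $\|\rho^I-\rho^E\|\le\eta$, so that $\|\rho^I-\nu\|\le2\eta$. Non-default pairs have mass at most $2\eta$ under $\rho^I$, and therefore so do default pairs at states of $U_H$. Comparing with $\nu$ gives $|U_H|\le4\eta|S|$. Since $\mathcal E_3$ does not occur, some lock $(z_1,\dots,z_\lambda)$ has at least half of its states outside $U_H$.

Let $e_q$ be the probability of a non-default action at $z_q$, so that $\prod_qe_q\le2^{-\lambda/2}\le m^{-2}$. Let $w_q=\rho^I_S(z_q)$, and let $F\ge1-2/m-2\eta\ge1/2$ be the mass of resetting pairs under $\rho^I$. The occupancy equations give $w_{q+1}\ge w_qe_q$ for $q<\lambda$, and hence
$$w_1=\frac F{|S|}+\sum_{q=1}^\lambda w_q(1-e_q)\ \ge\ \frac F{|S|}+w_1\Big(1-\prod_{q=1}^\lambda e_q\Big).$$
Thus $w_1\ge m^2/(2|S|)$. Since $|S|=O(m^{3/2})$, this exceeds one, a contradiction. ∎

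*Proof of Proposition 1.* Part (a) is Proposition 2 with $k=r+1$. Part (b) is Proposition 3(a), because $m=\Theta(|S|)$ when $\xi$ is fixed. ∎

## 5 Related Work

**Imitation with a Fixed Reward** The closest work is that of Ciosek (2022), who analyzes the support reward of Wang et al. (2019). We take from it the average-reward setting and the principle that frequent agreement with a mixing expert implies closeness in total variation. Its guarantee is for one call and scales linearly in $|S|$. Proposition 3 shows that this scaling cannot be improved by any reduction with at most $r$ calls. Penalizing states where plausible policies disagree is the idea behind DRIL (Brantley et al., 2020), and Algorithm 1 is of that kind when $k=1$.

**Apprenticeship Learning and Adversarial IL** Abbeel & Ng (2004), Syed & Schapire (2007) and Ho & Ermon (2016) alternate between reward updates and policy optimization. They match the expert against a class of rewards and allow stochastic experts. We assume a class of deterministic policies, and obtain a guarantee for all bounded rewards with a number of calls that does not depend on the error. Swamy et al. (2023) lower the cost of the inner RL problem in a different way, by resetting to expert states.

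**Behavioral Cloning and Expert Queries** In episodic problems, behavioral cloning is statistically optimal in several senses (Rajaraman et al., 2020; Foster et al., 2024). There, each demonstration is as long as the deployment. In our setting deployment is unbounded, and Proposition 3(b) applies to every offline method with a stationary output once the star rank is positive. DAgger (Ross et al., 2011) corrects the learner by asking the expert to label the states it visits. Algorithm 1 never receives such labels.

**Disagreement and Abstention** Star arrays with one row define the star number of Hanneke & Yang (2015). Our count of suspect tuples is inspired by the shattering probabilities of Hanneke (2012) and Goel et al. (2023). The latter use them for online prediction with abstention, given a known input distribution and label feedback. Yu & Blanchard (2026) and Blanchard et al. (2026) study further trade-offs in that model. Goldwasser et al. (2020) and Goel et al. (2026) learn to abstain given unlabeled test data. In our problem, the solver chooses a new distribution after each reward, and the final policy cannot abstain.

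**Combinatorial Tools** Star arrays are a centered, finite analogue of the patterns that define dp-rank in model theory (Shelah, 2014). Lemma 3(a) uses the convexity argument behind the box theorem of Erdős (1964). Lemma 3(b) is a sampling argument in the style of Clarkson & Shor (1989).

## 6 Examples

**Sparse Policies** Let $\mathcal X$ be infinite, and let $\Pi$ consist of the indicators of sets of at most $d$ points. Any $dm$ distinct points form a $d\times m$ star array centered at zero. So the dimension and the star rank both equal $d$, and the general bound of $d+1$ calls is tight.

**Linear Policies** The star rank can also be well below the dimension.

**Proposition 4.** The policies $x\mapsto\mathbb 1\{\langle\theta,(x,1)\rangle>0\}$ on $\mathbb R^p$, with $\theta\in\mathbb R^{p+1}$, have star rank $\lfloor p/2\rfloor$. They therefore need exactly $\lfloor p/2\rfloor+1$ calls.

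*Proof.* Suppose that $2r\le p$. Take distinct integers $t_{ij}$, the points $x_{ij}=(t_{ij},t_{ij}^2,\dots,t_{ij}^p)$, and the center $\pi_0\equiv0$. The polynomial $\frac12-\prod_i(t-t_{iJ_i})^2$ has degree at most $p$ and is positive at exactly the chosen integers. Its coefficients define $\pi_J$.

Now suppose that an $r\times4$ star array exists with $p\le2r-1$. By lowering the biases slightly, we may assume that no array point lies on a decision boundary. Choose signs in $u_{ij}=\pm(x_{ij},1)$ so that the center's parameter has positive inner product with every $u_{ij}$. The parameter $\theta_J$ of $\pi_J$ then has $\langle\theta_J,u_{ij}\rangle<0$ if $j=J_i$, and $\langle\theta_J,u_{ij}\rangle>0$ otherwise.

The vectors $\alpha\in\mathbb R^{r\times3}$ with $\sum_{i,\,j\le3}\alpha_{ij}u_{ij}=0$ form a space of dimension at least $3r-p-1\ge r$. The medians of the first $r-1$ rows define an odd continuous map from its unit sphere to $\mathbb R^{r-1}$. By the Borsuk–Ulam theorem, they all vanish at some $\alpha\ne0$. Changing the sign of $\alpha$ if necessary, the last median is nonnegative.

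Each row of $\alpha$ now has at most one negative entry. Let $J_i$ be its column, or $4$ if there is none. Every term of $\sum\alpha_{ij}\langle\theta_J,u_{ij}\rangle$ is nonnegative and at least one is positive. But the sum is zero, a contradiction. ∎

For linear policies, deciding whether a tuple is suspect is a linear feasibility problem. Each reward value can thus be computed with at most $n^{k-1}$ linear programs.

## 7 Conclusions

For a deterministic expert from a class of star rank $r$, the reward must be revised $r$ times before a reduction to RL can improve on the tabular sample complexity. After $r$ revisions, logarithmically many demonstrated steps suffice.

The lower bound treats the solver as a black box, so a solver with a helpful inductive bias may need fewer calls. For algorithms that may output any stationary policy, our bounds leave a gap of one call. We have not optimized the dependence on $\tau$, $\eta$ or $\log|S|$, and we do not treat stochastic or misspecified experts.

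## A Additional Proofs

*Proof of Lemma 1.* The largest distance between two rows of $P_E^t$ is submultiplicative in $t$, and it is at most $1/2$ at $t=\tau$ (Levin & Peres, 2017, Section 4.4). So any two distributions $p,q$ on $S$ satisfy
$$\|pP_E^t-qP_E^t\|\le2^{-\lfloor t/\tau\rfloor}. \tag{3}$$
Write $\kappa=\kappa(\rho)$. The occupancy equation gives
$$\rho_S-\rho_SP_E=\sum_{(s,a):\,a\ne\pi_E(s)}\rho(s,a)\big(T(s,a)-T(s,\pi_E(s))\big)=\kappa\,(p-q)$$
for some distributions $p,q$. Since $\rho_SP_E^t\to\rho^E_S$, telescoping gives $\rho_S-\rho^E_S=\kappa\sum_{t\ge0}(p-q)P_E^t$. By (3), $\|\rho_S-\rho^E_S\|\le2\tau\kappa$.

Replacing the action in $\rho$ by the expert's action moves $\rho$ by at most $\kappa$. Hence $\|\rho-\rho^E\|\le(1+2\tau)\kappa\le3\tau\kappa$. ∎

*Proof of Lemma 6.* The expert eventually resets from every state, a reset can lead to any state, and an ordinary state can reset to itself. So the chain is irreducible and aperiodic.

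Let $t_0=3/\gamma+\lambda+1$. From any state, the expert resets within $t_0$ steps, except with probability $(1-\gamma)^{3/\gamma}\le e^{-3}$. Realize a reset at step $t$ by an independent uniform state $u_t$. If a reset has occurred and none of $u_1,\dots,u_{t_0}$ lies in a gadget, then the state after $t_0$ steps is $u_{t_0}$.

Every row of $P_E^{t_0}$ is therefore within $e^{-3}+2t_0/m\le1/8$ of uniform. The same holds for $\rho^E_S$, which is a mixture of these rows. This bounds the mixing time by $t_0$.

The same argument with $\lceil\sqrt m\rceil$ steps shows that $\rho_S^E$ is within $o(1)$ of uniform. The expert plays the default action outside the gadgets, so $\|\rho^E-\nu\|=o(1)$. ∎

*Proof of Lemma 7.* We use the following fact (Puterman, 2014; Bartlett & Tewari, 2009). Consider a finite MDP with rewards in $[0,1]$, in which every state can be reached from every other in expected time at most $D$. Its optimal per-step reward $g^*$ is attained by a deterministic policy, and there is a function $h$ with $\max h-\min h\le D$ such that
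$$R(s,a)+\mathbb E_{T(s,a)}[h]-h(s)\le g^*\quad\text{for all }(s,a).$$

With its resetting pairs removed, each trap and each lock is such an MDP, with $D=\lambda+1/\gamma$ and $g^*\le g$. On each of them, take the function $h$ and shift it into $[1,D+1]$. On ordinary states, set $h=f-\mu$.

Let $\bar h$ be the average of $h$ over $S$. The function $f-\mu$ has average zero. The difference $h-(f-\mu)$ vanishes on ordinary states and lies in $[0,D+2]$ on gadgets. Hence
$$0\le\bar h\le2(D+2)/m\le\xi/2 .$$

Now consider $R(s,a)+\mathbb E_{T(s,a)}[h]-h(s)$ in $M$.

- At a non-resetting pair, it is at most $g$. For ordinary states, this holds because the pair is itself a loop.
- At a resetting pair of an ordinary state, it equals $\mu+\bar h$.
- At a resetting pair of a gadget, it is at most $\bar h$, because $h(s)\ge1$.

So it is at most $\max\{g,\mu\}+\xi/2$ everywhere. Averaging under an occupancy cancels the terms in $h$, which proves the lemma. ∎
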